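\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cK}{{\mathcal K}_\rho}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\ee}{\varepsilon}
\newcommand{\ls}{\lesssim}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Rates for phase retrieval of convex bodies]{Rates of convergence for phase retrieval of convex bodies and reconstruction from covariograms in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bianchi, Gardner, and Kiderlen gave strongly consistent algorithms that reconstruct a convex body $K$ in $\R^n$ from $O(k^n)$ noisy measurements of its covariogram or of $|\widehat{1_K}|$, and left open the problem of rates of convergence. We prove that when the facet normals are supplied with polynomial accuracy, the Hausdorff error is almost surely $O((\log k)^{-c})$, where $c>0$ depends only on $n$. This holds in every dimension and for every convex body determined by its covariogram. For any other body it holds for the distance to the set of bodies with the same covariogram. The same rate is attained from single measurements of the modulus in a fixed bounded window of frequencies. The rates come from a logarithmic stability theorem for the covariogram problem in all dimensions, including those in which uniqueness fails. For $n\ge3$ the logarithm cannot be removed from that theorem, even at a fixed body.
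\end{abstract}

\maketitle

\section{Introduction}

In the {\em Phase Retrieval Problem} for a convex body $K$ in $\R^n$, one seeks to recover $K$ from the modulus of the Fourier transform $\widehat{1_K}$. Equivalent information is carried by the {\em covariogram}
$$g_K(x)=V(K\cap(K+x)),$$
since $\widehat{g_K}=|\widehat{1_K}|^2$. Neither function changes if $K$ is translated or replaced by $-K$. We therefore place centroids at the origin and write $\cH(K)$ for the set of convex bodies, so placed, whose covariogram is $g_K$. We call $K$ {\em determined} if $\cH(K)=\{K,-K\}$.

Every planar convex body is determined, by a theorem of Averkov and Bianchi \cite{AB}. In $\R^3$ this was proved for polytopes by Bianchi \cite{B09}, and recently for all convex bodies by Liu, Lu, Sun, and Yang \cite{LLSY}. For $n\ge4$ it is false: Bianchi \cite{B05} observed that $K_1\times K_2$ and $K_1\times(-K_2)$ always have the same covariogram. Uniqueness does hold in all dimensions within the class of sufficiently smooth bodies of positive curvature \cite{B16}.

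Reconstruction from noisy data was achieved by Bianchi, Gardner, and Kiderlen \cite{BGK}. From $O(k^n)$ measurements of $g_{K_0}$, $|\widehat{1_{K_0}}|^2$, or $|\widehat{1_{K_0}}|$, their algorithms first select a set of facet normals and then fit a polytope $P_k$ by least squares. Their main results \cite[Theorems 4.10, 8.1, and 9.1]{BGK} say that if $K_0$ is determined, then the Hausdorff distance from $P_k$ to $\{K_0,-K_0\}$ tends to zero almost surely. No rate is given, and in \cite[Section 10.1]{BGK} the lack of stability versions of the uniqueness theorems is identified as a principal obstacle. This leaves two problems.

\smallskip
\noindent{\bf Problem 1 (Stability).} Bound the distance from a convex body $L$ to $\cH(K)$ in terms of $g_K-g_L$.

\noindent{\bf Problem 2 (Rates).} Find a rate of convergence for $P_k$ that requires no further assumption on $K_0$ or on $n$.
\smallskip

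We solve both. For Problem~1 we need only the quantity
$$\ee(K,L)=\max_{\xi\in[-1,1]^n}\Bigl||\widehat{1_K}(\xi)|^2-|\widehat{1_L}(\xi)|^2\Bigr|\le\|g_K-g_L\|_1 .$$
Suppose that $\ee(K,L)\le\ee\le1/2$ and that both bodies lie between two fixed balls. Theorem~\ref{fixed} states that for {\em every} convex body $K$ in {\em every} dimension,
\begin{equation}\label{i1}
\min_{K'\in\cH(K)}\delta(K',L)\le C_K\,(\log(1/\ee))^{-c},
\end{equation}
where $\delta$ is the Hausdorff distance and $c=c(n)>0$. Theorem~\ref{uniform} is a companion estimate whose constant does not depend on $K$. It has one extra term, which measures the mass of the odd part of the surface area measure of $K$ near subspaces of dimension between $2$ and $n/2$. The product examples show that some extra term is needed.

Problem~2 is answered by Theorem~\ref{main}. Under the hypotheses of \cite{BGK}, if the first stage has polynomial accuracy, then almost surely
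\begin{equation}\label{i2}
\min\{\delta(K_0,P_k),\delta(-K_0,P_k)\}=O\bigl((\log k)^{-c}\bigr).
\end{equation}
A fixed net of normals is accurate enough, so the first stage may be omitted. If $K_0$ is not determined, then $P_k$ approaches $\cH(K_0)$ at the same rate. The phase retrieval algorithms in \cite{BGK} use frequency windows that grow with $k$, and measure the modulus twice at each point. We obtain (\ref{i2}) also from the fixed window $[-1,1]^n$, with one measurement at each point.

The closest earlier work on the analytic side is \cite{LLSY}. There the identity $g_K=g_L$ yields an exact factorization of $\widehat{1_K}$ and $\widehat{1_L}$. Using vector fields built from the factors, together with cap coverings, those authors show that in $\R^3$ the odd parts of the two surface area measures differ by an even Lipschitz sign. Our estimate (\ref{key}) is a quantitative form of that conclusion in all dimensions. When $g_K$ is only close to $g_L$ there is no factorization, and we work instead with plurisubharmonic functions that count the zeros of $\widehat{1_K}$ at which $\widehat{1_L}$ is very small. The study of these zeros on complex lines through real directions is due to Kobayashi \cite{Kob}, and Bianchi \cite{B16} brought it to the covariogram problem. Both rely on stationary phase expansions for smooth bodies. Our substitute for arbitrary bodies is a mean square expansion, obtained from cap coverings of the kind introduced in \cite{ELR} and \cite{BL}.

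The exponent $c$ is very small, and we have not tried to optimize it. For $n\ge3$, however, (\ref{i1}) is false for $c>9$; see the Appendix. We make no claim of optimality in the plane.

\section{Guide to the paper}

Section~\ref{prelim} collects notation and basic estimates. Sections~\ref{high} and~\ref{zeros} are independent of each other. The first describes $\widehat{1_K}$ at high frequencies, and the second counts nearly common zeros. They are combined in Section~\ref{compare} to compare surface area measures. Problem~1 is solved in Section~\ref{stab}, and Problem~2 in Section~\ref{rates}. A reader willing to accept Theorem~\ref{fixed} can go directly to the latter.

\section{Definitions, notation, and preliminary results}\label{prelim}

\subsection{Convex geometry}
We assume $n\ge2$ and refer to \cite{Sch} for standard facts. The origin, unit ball, and unit sphere are $o$, $B^n$, and $S^{n-1}$. A convex body $K$ has support function $h_K$, width function $w_K(x)=h_K(x)+h_K(-x)$, difference body $DK=K-K$, and surface area measure $S_K$. Its Blaschke body $\nabla K$ is the $o$-symmetric body with surface area measure $(S_K+S_{-K})/2$. We put $A\ominus B=\{x:x+B\subset A\}$. The {\em John ellipsoid} $E$ of a compact convex set $A$ is taken in the affine hull of $A$ and then centered at $o$, so that $z+E\subset A\subset z+nE$ for some $z$.

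Fix $\rho>1$. Let $\cK$ be the class of convex bodies $K$ with centroid $o$ and $\rho^{-1}B^n\subset K\subset\rho B^n$. Until Section~\ref{rates}, the constants $c,C>0$, those implicit in $\ls$ and $O(\cdot)$, and the meaning of ``large'' and ``small'' depend only on $n$ and $\rho$, unless we say otherwise. For $K\in\cK$, we have $\Lip g_K\ls1$, and $g_K^{1/n}$ is concave on its support $DK$; see \cite[Section 3.3]{BGK}.

For a function $f$ on $S^{n-1}$ let $\|f\|_{BL}=\|f\|_\infty+\Lip f$, and let $\|\cdot\|_*$ be the dual norm on signed measures. We use two results of Hug and Schneider (\cite[(1.1) and (1.3)]{HS13}, \cite{HS02}):
\begin{align}
\|S_K-S_L\|_*&\ls\delta(K,L)^{1/2}&&\text{for convex bodies }K,L\subset\rho B^n,\label{HS1}\\
\delta(K,L)&\ls\|S_K-S_L\|_*^{1/n}&&\text{for }K,L\in\cK.\label{HS2}
\end{align}
The second is stated there for a suitable translate of $L$. The translation can be omitted because the centroid is a Lipschitz function on bodies with controlled inradius and circumradius.

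\subsection{The Fourier transform}
Let $K,L\in\cK$. We write $F(z)=\int_Ke^{-iz\cdot x}dx$ and $G(z)=\int_Le^{-iz\cdot x}dx$ for $z\in\C^n$.

\begin{lem}\label{window}
If $R$ is large and $\ee(K,L)\le\exp(-R^{12n})$, then $|w_K-w_L|\ls R^{-4}$ on $S^{n-1}$, and
\begin{equation}\label{close}
|F(z)F(-z)-G(z)G(-z)|\le\exp(-R^8)\qquad(z\in\C^n,\ |z|\le20R).
\end{equation}
\end{lem}

\begin{proof}
Let $T=R^{4n}$ and $m=\lceil T^2\rceil$. The function $\Phi$ estimated in (\ref{close}) is the Fourier transform of $g_K-g_L$. For $|z|\le T$ it differs from its Taylor polynomial $p$ of degree $m-1$ by at most $(C|z|/m)^m$. So $|p|\le e^{-T^3}+(C/m)^m$ on $[-1,1]^n$. By Chebyshev's growth estimate in each variable, this bound increases by a factor at most $C^m$ on the unit polydisc, and hence by at most $(CT)^m$ on $\{|z|\le T\}$. Thus $|\Phi(z)|\le e^{-T}$ for $|z|\le T$, which gives (\ref{close}).

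Convolving the Lipschitz function $g_K-g_L$ with an approximate identity whose spectrum lies in $TB^n$, we get $\|g_K-g_L\|_\infty\ls1/T$. By concavity, $g_K\ge s^nV(K)$ on $(1-s)DK$. Therefore $(1-CT^{-1/n})DK\subset DL$, and the same holds with $K$ and $L$ exchanged.
\end{proof}

Zeros are always counted with multiplicity. For $z\in\C^n$ put
$$N(z)=\sum_{t\in\C:\,F(tz)=0}\log^+\frac1{|t|}=\frac1{2\pi}\int_0^{2\pi}\log\frac{|F(e^{i\phi}z)|}{V(K)}\,d\phi .$$
This function is plurisubharmonic. Since $|F(z)|\le V(K)e^{h_K(\im z)}$,
\begin{equation}\label{Nup}
N(x+y)\le w_K(x)/\pi+C|y|\qquad(x\in\R^n,\ y\in\C^n).
\end{equation}
In particular, $F(tz)$ has $O(|z|)$ zeros with $|t|\le2$. Also, $F(z)\ne0$ for $|z|\le c$.

\begin{lem}\label{count}
For $x\in\R^n$ we have $N(x)\ge w_K(x)/\pi-C|x|^{2/3}$. For $u\in S^{n-1}$ and $r\ge4$, the zeros of $F(tu)$ with $|t|\le3r$ satisfy $\sum|\im t|\ls r\log r$.
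\end{lem}

\begin{proof}
The function $v(t)=h_K(u\im t)-\log|F(tu)/V(K)|$ is nonnegative, and is superharmonic in the upper and lower half-planes. A cap of $K$ of depth $1/r$ has volume at least $cr^{-n}$, so $v(\pm ir)\ls\log r$. These values dominate the Green potentials of the zeros, and the second claim follows.

Poisson's inequality at $\pm2ir$, applied on horizontal lines, gives $\int_{|t|\le r}v\ls r^2\log r$. The mean of $v$ on $|t|=s$ is $sw_K(u)/\pi-N(su)$. It is therefore $O(\sqrt r\log r)$ for some $s\in[r-\sqrt r,r]$. As $N(su)$ increases with $s$, the first claim follows for $|x|\ge4$. It is trivial for $|x|<4$.
\end{proof}

\section{The Fourier transform at high frequencies}\label{high}

We show that, in mean square, $F$ is along each ray a sum of two slowly modulated waves, one from each supporting hyperplane. Let $K\in\cK$ and $h=h_K$. Denote the cap $\{x\in K:x\cdot u\ge h(u)-s\}$ by $C(u,s)$, and its base by $B(u,s)$. For $a\ge1$, the cap $C(u,as)$ lies in a translate of $aC(u,s)$. Put $\kappa=2n+2$. The first lemma is a standard cap covering; compare \cite{ELR}, \cite{BL}, and \cite[Lemma 4.1]{LLSY}.

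\begin{lem}\label{caps}
For small $s>0$ there are a finite set $U_s\subset S^{n-1}$ and disjoint sets $W_v\subset C(v,s)$, $v\in U_s$, with $V(C(v,s))\ls V(W_v)$ and $\sum_vV(W_v)\ls s$, such that for each $u\in S^{n-1}$ some $v\in U_s$ satisfies
$$C(u,s)\subset C(v,\kappa s)\quad\text{and}\quad C(v,s)\subset C(u,\kappa s).$$
\end{lem}

\begin{proof}
Let $z_u$ be the centroid of $C(u,s)$ and $T_u=(C(u,s)-z_u)\cap(z_u-C(u,s))$. Minkowski's centroid inequality gives $z_u+T_u\subset C(u,s)\subset z_u+nT_u$. Put $W_u=z_u+T_u/2$, and let $U_s$ index a maximal disjoint family of these sets. They have volume at least $cs^n$ and lie in $K\setminus(1-2\rho s)K$. This gives finiteness and the volume bound.

Given $u$, take $v\in U_s$ and $p\in W_u\cap W_v$. Since $p+T_u/2\subset K$ and $p\in C(v,s)$, we have $h_{T_u}(v)\le2s$. As $C(u,s)\subset p+(n+1/2)T_u$, the first inclusion follows. The second follows by symmetry.
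\end{proof}

From now on $\alpha=10^{-3}$. For large $r$, put
$$d=r^{-1-\alpha},\qquad M=r^{24\alpha},\qquad\Delta=Md=r^{-1+23\alpha}.$$
For a function $\psi$ on a facet of a polytope, $\widehat\psi$ is the Fourier transform of the measure $\psi\,dV_{n-1}$.

\begin{lem}\label{poly}
There are a polytope $P$ with $(1-Cd)K\subset P\subset K$, some of its facets $\Phi_i$ with outer normals $u_i$, $o$-symmetric ellipsoids $E_i\subset u_i^\perp$, and functions $0\le\psi_i\le1$ on $\Phi_i$, with the following properties.
\begin{enumerate}
\item[(a)] $\int_{\partial P}(1-\sum_i\psi_i)\,dV_{n-1}\ls r^{-\alpha}$.
\item[(b)] $E_i\supset cd^{5/6}(B^n\cap u_i^\perp)$, and the supports of the $\psi_i$ are at mutual distance at least $r^{-0.84}$.
\item[(c)] $|\widehat{\psi_i}(\xi)|\le C_mV_{n-1}(\Phi_i)(1+r^{-\alpha}h_{E_i}(\xi))^{-m}$ for all $m$ and all $\xi\in\R^n$.
\item[(d)] Call $i$ {\em active at} $u\in S^{n-1}$ if $u\cdot u_i\ge0$ and $h_{E_i}(u)\le r^{-1+2\alpha}$. In this case $|u-u_i|\le r^{-1/7}$, and $0\le h(u)-x\cdot u\ls\Delta$ for $x\in\Phi_i$.
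\end{enumerate}
\end{lem}

\begin{proof}
Write $U_d=\{u_i\}$ and $d'=(\kappa+1)d$, and let
$$P=\{x:x\cdot u_i\le h(u_i)-d'\text{ for all }i\}.$$
Then $P\supset(1-\rho d')K$. By Lemma~\ref{caps}, $P$ misses $\partial K$, so $P\subset K$. Put $B_i=B(u_i,d')$ and $\Phi_i=P\cap B_i$, discard the indices for which $\Phi_i$ is not a facet, and let $E_i$ be the John ellipsoid of $B_i$. Comparing $C(u_i,d')$ with a cone over $B_i$ gives
\begin{equation}\label{areas}
V_{n-1}(B_i)\ls V(W_{u_i})/d,\qquad\textstyle\sum_iV_{n-1}(B_i)\ls1.
\end{equation}

We need the following observation. {\em If a convex body $A$ contains a translate of the $o$-symmetric ellipsoid $E$ and $0<s<1$, then the translates of $sE$ contained in $A$ cover all of $A$ except for volume at most $n^2s^2V(A)$.} Indeed, we may assume that $E=B^n\subset A$, so the surface area $S$ of $A$ is at most $nV(A)$. The set $A'=A\ominus sB^n$ contains $(1-s)A$ and has volume at least $V(A)-sS$. Hence $V(A'+sB^n)\ge V(A)-sS+s(1-s)^{n-1}S$, as required.

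For $v\in U_\Delta$ let $C_v=C(v,\kappa\Delta)$, with John ellipsoid $E^v$. Let $v(i)\in U_\Delta$ correspond to $u_i$ in Lemma~\ref{caps}. Call $i$ {\em good} if $C(u_i,d)$ meets a ball of radius $d^{2/3}$ contained in $K$, and also meets a translate of $M^{-2/3}E^{v(i)}$ contained in $C_{v(i)}$. By the observation, the caps $C(u_i,d)$ with $i$ not good lie in a set of volume $O(d^{4/3}+M^{-4/3}\Delta)=O(M^{-1/3}d)$. By (\ref{areas}) and the disjointness of the $W_{u_i}$, the corresponding facets have total area $O(M^{-1/3})$. We keep only the good indices.

Suppose that a translate of an $o$-symmetric ellipsoid $E$ lies in $K$ and meets $C(u_i,d)$, and that $h_E(u_i)\ge d$. Its section at distance $d$ below its top contains a translate of $(d/h_E(u_i))^{1/2}(E\cap u_i^\perp)$. This section has depth at most $2d$ in $K$. Shrinking it towards $o$, we see that $B_i$ contains a translate of half of it. With $E=d^{2/3}B^n$ this gives the first part of (b). Next take $E=M^{-2/3}E^{v(i)}$. The two inclusions in Lemma~\ref{caps} show that $h_{E^{v(i)}}(u_i)$ is comparable to $\Delta$. So $B_i$ contains a translate of $cM^{-5/6}(E^{v(i)}\cap u_i^\perp)$. Since $B(u_i,\Delta)\subset C_{v(i)}$, we obtain
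\begin{equation}\label{growth}
B(u_i,\Delta)-B(u_i,\Delta)\subset CM^{5/6}E_i.
\end{equation}

Let $\psi_i$ be the convolution of the characteristic function of $\Phi_i\ominus2r^{-\alpha}E_i$ with a fixed smooth probability density on the $(n-1)$-ball, transplanted linearly to $r^{-\alpha}E_i$. Then (c) holds. Also $\psi_i=1$ on $\Phi_i\ominus3r^{-\alpha}E_i$. After mapping $E_i$ to a ball, we see that the rest of the convex set $\Phi_i\subset B_i$ has area $O(r^{-\alpha}V_{n-1}(B_i))$. This proves (a). Each point in the support of $\psi_i$ is the center of an $(n-1)$-ball in $\Phi_i$ of radius $cr^{-\alpha}d^{5/6}$. Projection from $o$ shows that its distance from the other facets is at least a constant times this radius. This completes (b).

Now let $i$ be active at $u$. By (b), $|u-u_i|\ls r^{-1+2\alpha}d^{-5/6}$, so $|u-u_i|\le r^{-1/7}$. For $y\in C(u_i,\Delta)$, let $y'$ be the point where $[o,y]$ meets $B(u_i,\Delta)$. Then $|y-y'|\ls\Delta$. If $x\in\Phi_i$, then $(x-x')\cdot u_i=\Delta-d'$, and so $(x-x')\cdot u\ge\Delta/2$. By (\ref{growth}), the width of $B(u_i,\Delta)$ in the direction $u$ is $O(r^{-1+22\alpha})$, which is less than $\Delta/4$. Thus $y\cdot u<x\cdot u$ for all $y\in B(u_i,\Delta)$, and by convexity for all $y\in K\setminus C(u_i,\Delta)$. For $y\in C(u_i,\Delta)$ we get $y\cdot u\le y'\cdot u+C\Delta\le x\cdot u+C\Delta$. This proves (d).
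\end{proof}

Define $f_K(t,u)=-it\,e^{ith_K(u)}F(tu)$. The function $s\mapsto V_{n-1}(B(u,s))$ is bounded and unimodal, so integration by parts gives
\begin{equation}\label{spec}
f_K(t,u)=\int_{[0,w_K(u)]}e^{its}\,d\mu_u(s),
\end{equation}
where $\mu_u$ has total variation $O(1)$. For functions of $(t,u)$, put
$$\|\varphi\|_r^2=r^{n-2}\int_{S^{n-1}}\int_{r/4}^{4r}|\varphi(t,u)|^2\,dt\,du.$$

\begin{prop}\label{waves}
For each large $r$ there is a Borel function $a=a_K$ on $\R\times S^{n-1}$, smooth in $t$, such that the following hold with $b_K(t,u)=\overline{a(t,-u)}$.
\begin{enumerate}
\item[(i)] $|a|\ls1$, $\|a\|_r\ls1$, and $\|\partial_ta\|_r\ls r^{-1+23\alpha}$.
\item[(ii)] $\|f_K-a_K+e^{itw_K(u)}b_K\|_r^2\ls r^{-\alpha}$.
\item[(iii)] If $m$ is Lipschitz on $\R^n$ with support in $\{1/2\le|\xi|\le2\}$, then
$$\frac{(2\pi)^{1-n}}r\int_{S^{n-1}}\int_0^\infty m(tu/r)|a|^2t^{n-1}dt\,du-\int_{S^{n-1}}\int_0^\infty m(su)\,ds\,dS_K(u)$$
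is $O(r^{-\alpha}\|m\|_\infty+r^{-1/10}\Lip m)$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a quantity {\em negligible} if it is $O(r^{-j})$ for every $j$. Put
$$a(t,u)=e^{ith(u)}\sum_{i\text{ active at }u}(u\cdot u_i)\,\widehat{\psi_i}(tu).$$
By Lemma~\ref{poly}(d), $a(t,u)$ is the integral of $e^{its}$ against a measure of mass $O(1)$ on $[0,C\Delta]$. By Lemma~\ref{poly}(c), for $t\ge r/16$ the sum of $|\widehat{\psi_i}(tu)|$ over the indices active at neither $u$ nor $-u$ is negligible.

We begin with (ii). By Plancherel's theorem, replacing $F$ by $\widehat{1_P}$ changes $f_K$ by $O(r^{1/2}V(K\setminus P)^{1/2})=O(r^{-\alpha/2})$ in norm. If $\nu_P$ is the outer normal of $P$, then
$$-it\,\widehat{1_P}(tu)=\int_{\partial P}(u\cdot\nu_P)e^{-itu\cdot x}\,dV_{n-1}(x).$$
Every $\varphi\in L^2(\partial P)$ satisfies the trace inequality $\int_{|\xi|\le4r}|\widehat\varphi|^2\ls r\|\varphi\|_2^2$; compare \cite{AH}. To see this, insert the weight $e^{-|\xi|^2/r^2}$ and apply Schur's test, using the fact that $\partial P$ has area $O(s^{n-1})$ in each ball of radius $s$. Applying this to the components of $(1-\sum\psi_i)\nu_P$, we may replace $-it\,\widehat{1_P}(tu)$ by $\sum_i(u\cdot u_i)\widehat{\psi_i}(tu)$, again with error $O(r^{-\alpha/2})$. After multiplication by $e^{ith(u)}$, the indices active at $u$ contribute $a$, and those active at $-u$ contribute $-e^{itw_K(u)}b_K$. This proves (ii).

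Next let $m$ be smooth and supported in $\{1/16\le|\xi|\le16\}$, with derivatives of each order $j\ge0$ bounded by $C_jr^{j/10}$. Fix a smooth function $\vartheta$ with $\vartheta(s)=0$ for $s\le0$ and $\vartheta(s)=s$ for $s\ge1/2$, and put $\vartheta_i(\xi)=\vartheta(u_i\cdot\xi/|\xi|)$. Up to a negligible error, the first double integral in (iii) is
$$\sum_{i,j}\int_{\R^n}m(\xi/r)\vartheta_i\vartheta_j\,\widehat{\psi_i}\,\overline{\widehat{\psi_j}}\,d\xi .$$
The Fourier transform of $m(\xi/r)\vartheta_i\vartheta_j$ is $O(r^n(1+r^{9/10}|x|)^{-l})$ for all $l$. By Lemma~\ref{poly}(b), the terms with $i\ne j$ therefore have negligible sum.

When $i=j$, write $\xi=su_i+\xi'$ with $\xi'\perp u_i$. Then $|\widehat{\psi_i}|$ depends only on $\xi'$. By Lemma~\ref{poly}(b) and (c), the regions $|\xi'|>r^{6/7}$ contribute a negligible total. Elsewhere $m(\xi/r)\vartheta_i^2=1_{\{s>0\}}m(su_i/r)+O(r^{1/10-1/7})$. By Plancherel's theorem in $u_i^\perp$, the diagonal terms add up to
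$$(2\pi)^{n-1}r\Bigl(\sum_i\|\psi_i\|_2^2\int_0^\infty m(su_i)\,ds+O(r^{-\alpha})\Bigr).$$
Lemma~\ref{poly}(a) and (\ref{HS1}), applied to $P$ and $K$, now show that the difference in (iii) is $O(r^{-\alpha})$ for such $m$.

A fixed choice of $m$ gives $\|a\|_r\ls1$, even when the range of $t$ is enlarged to $[r/8,8r]$. Then (iii) follows by mollifying $m$ at scale $r^{-1/10}$. Finally, $\partial_ta$ is the convolution of $a$ with $\Delta^2\varphi(\Delta t)$ for a fixed Schwartz function $\varphi$. Since $\Delta r=r^{23\alpha}$, the part of this kernel with $|t|>r/8$ is negligible. Hence $\|\partial_ta\|_r\ls\Delta$.
\end{proof}

\section{Counting nearly common zeros}\label{zeros}

In this section and the next, $K$, $L$, and $R$ satisfy the hypotheses of Lemma~\ref{window}, and
$$\sigma=R^{-24\alpha},\qquad\theta=R^{-49\alpha},\qquad\beta=\alpha/10.$$
Choose $C_0$ so that $\Gamma(z)=C_0R-\log|G(z)|$ is nonnegative for $|z|\le20R$. For $|z|<10R$ define
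\begin{gather*}
X(z)=\sum\min\{\ell^+,R^{-3}\Gamma\},\qquad X^*(z)=\sum_{\Gamma>R^7}\ell^+,\\
Y(z)=\sum\min\{(\sigma-|\ell|)^+,R^{-3}\Gamma\}.
\end{gather*}
The sums are over the zeros $t$ of $F(tz)$ with $|t|<2$, and $\ell=\log(1/|t|)$ and $\Gamma=\Gamma(tz)$. Thus $X$ counts zeros of $F$ at which $G$ is small, $X^*$ counts those at which $G$ is much smaller, and $Y$ is a radially localized count. All three are invariant under $z\mapsto e^{i\phi}z$, and $X(\lambda z)\le X(z)$ for $|\lambda|\le1$.

A subscript ``$-$'' means that $L$ is replaced by $-L$, that is, $G(z)$ by $G(-z)$. By (\ref{close}), $\Gamma+\Gamma_-\ge R^8$ at each zero of $F$ in the ball of radius $20R$. Therefore
\begin{equation}\label{cover}
X^*+X^*_-\ge N.
\end{equation}
Let $\av{f}{z,s}$ be the mean of $f$ over the ball in $\C^n$ with center $z$ and radius $s$.

\begin{lem}\label{means}
If $x\in\R^n$, $|x|\le4R$, and $0<s'\le s\le4R$, then $Y(x)\ls\sigma^2|x|+|x|^{2/3}$, and
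$$\av X{x,s}\le\av X{x,s'}+C(s+|x|^{2/3}),\qquad\av Y{x,s}\le Y(x)+C(s+|x|^{2/3}).$$
\end{lem}

\begin{proof}
We have $(\sigma-|\ell|)^+=(\ell+\sigma)^++(\ell-\sigma)^+-2\ell^+$. So $Y(x)\le N(e^\sigma x)+N(e^{-\sigma}x)-2N(x)$, and the first claim follows from (\ref{Nup}) and Lemma~\ref{count}. Moreover,
\begin{align*}
N(z)-X(z)&=\sum\max\{\ell-R^{-3}\Gamma,\,0\},\\
N(e^\sigma z)+N(e^{-\sigma}z)-Y(z)&=\sum\max\{(\ell+\sigma)^++(\ell-\sigma)^+-R^{-3}\Gamma,\,2\ell^+\}.
\end{align*}
The summands are continuous and plurisubharmonic in $(z,t)$ for $t\neq0$, and vanish for $|t|\ge e^\sigma$. Locally the sums run over the roots of a monic polynomial in $t$ with holomorphic coefficients. They are thus continuous, and plurisubharmonic off a proper analytic set, hence everywhere. So their means over balls increase with the radius. On the other hand, (\ref{Nup}) and Lemma~\ref{count} give $0\le\av N{x,s}-N(x)\ls s+|x|^{2/3}$ for all real $x$. The remaining claims follow.
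\end{proof}

The function $X$ need not be plurisubharmonic. The next lemma is a substitute. It is a sub-mean inequality in which the stricter count appears on the left.

\begin{lem}\label{disc}
If $z(\zeta)$ is a holomorphic map from $\{|\zeta|<2\}$ into $\{|z|<10R\}$, then
$$\frac1{2\pi}\int_0^{2\pi}X^*(z(e^{i\phi}/R))\,d\phi\le\frac1{2\pi}\int_0^{2\pi}X(z(e^{i\phi}))\,d\phi+1.$$
\end{lem}

\begin{proof}
Let $\Sigma$ be the normalization of the curve $F(tz(\zeta))=0$ in $\{|\zeta|<2,\ |t|<2\}$, with components repeated according to multiplicity. Since $F(0)\ne0$, the coordinate $\zeta$ is nonconstant on each component. On $\Sigma$, the function $\ell$ is harmonic and at most $C\log R$. The function $\Gamma\ge0$ is superharmonic, or identically infinite, on each component.

Normalize $dd^c$ so that $dd^c\log|\zeta|$ is the unit point mass. Let $\nu_s$ be the pullback to $\Sigma$ of normalized arc length on $|\zeta|=s$. Put
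$$g=\min\{\log^+(1/|\zeta|),\log R\},\quad A=\min\{g,R^{-6}\Gamma\},\quad B=\min\{\ell^+,R^{-3}\Gamma\}.$$
Then $dd^cg=\nu_1-\nu_{1/R}$. Away from $|\zeta|=1$, the function $A$ is superharmonic. Near $|\zeta|=1$, the function $g-A=(g-R^{-6}\Gamma)^+$ is subharmonic. On the open set $\{\Gamma>R^7\}$ we have $A=g$ and $B=\ell^+$. Consequently $dd^cA\le\nu_1-1_{\{\Gamma>R^7\}}\nu_{1/R}$, and it suffices to show that $\int B\,dd^cA\ge-1$.

Both $A$ and $B$ are locally differences of continuous subharmonic functions, and their supports have compact intersection. Let $U=\ell^+-B=(\ell-R^{-3}\Gamma)^+$, which is subharmonic. Green's formula gives
$$\int B\,dd^cA=\int A\,dd^c\ell^+-\int A\,dd^cU\ge-\int A\,dd^cU.$$
On the support of $U$ we have $A\le R^{-6}\Gamma\le R^{-3}\ell\ls R^{-3}\log R$. Let $\chi(\zeta)\ge0$ be a fixed cutoff function supported in $|\zeta|<2$ and equal to $1$ for $|\zeta|\le1$. The sum of $U$ over each fiber is at most $N(z(\zeta))\ls R$, so $\int\chi\,dd^cU=\int U\,dd^c\chi\ls R$. Hence $\int A\,dd^cU\ls R^{-2}\log R$, which completes the proof.
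\end{proof}

The directions with few nearly common zeros form the closed symmetric set
$$Z=\{u\in S^{n-1}:\av X{Ru,\theta R}\le R^{1-\beta/2}\}.$$

\begin{lem}\label{trans}
There is a $c_1=c_1(n)\in(0,\beta)$ such that
$$|a|\ls|a-b|+R^{-c_1}\qquad\text{for all }a\in\conv Z,\ b\in\conv Z_-.$$
\end{lem}

\begin{proof}
Let $u\in Z$ and $\lambda\in\C$, $0<|\lambda|\le R$. Monotonicity gives $\av X{\lambda u,\theta|\lambda|}\le R^{1-\beta/2}$. By circular invariance and Lemma~\ref{means},
\begin{equation}\label{axis}
\av X{\lambda u,s}\ls s\qquad(R^{1-\beta/2}\le s\le4R).
\end{equation}
By continuity this also holds for $\lambda=0$.

Fix disjoint arcs $J_0,\dots,J_n$ of the unit circle. Choose polynomials $p_i$ with $p_i(0)=0$ and $\re p_i\le-1$ on the unit circle outside $J_i$. This is possible because $\re p_i$ can be any real trigonometric polynomial of mean zero. Let $q=\max_i\max_{|\zeta|\le2}\re p_i$ and $c_1=\beta/(2q+2)$.

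Put $\eta=\max\{|a-b|,R^{-c_1}\}$. We may assume that $\eta<1$. Then $s=\eta^{q+1}R$ lies in $[R^{1-\beta/2},R]$. Write $a=\sum_{i=0}^n\lambda_iu_i$ as a convex combination of points of $Z$, and let
$$z(\zeta)=\eta^qR\sum_{i=0}^n\lambda_i\,\eta^{-p_i(\zeta)}u_i .$$
Then $|z(\zeta)|\le R$ for $|\zeta|\le2$, and $z(0)=\eta^qRa$. If $|\zeta|=1/R$, then $|z(\zeta)-z(0)|\le s$. If $|\zeta|=1$, then all but at most one of the factors $\eta^{-p_i(\zeta)}$ have modulus at most $\eta$. So $z(\zeta)$ is within $s$ of a point $\lambda u_i$ with $|\lambda|\le R$.

Apply Lemma~\ref{disc} to $z(\zeta)+y$, average over $|y|<3s$, and use (\ref{axis}) with radius $4s$. This gives $\av{X^*}{\eta^qRa,2s}\ls s$. In the same way $\av{X^*_-}{\eta^qRb,2s}\ls s$. Both balls contain the ball of radius $s$ about $\eta^qRa$. By (\ref{cover}) and the sub-mean inequality, $N(\eta^qRa)\ls s$. Lemma~\ref{count} now yields $\eta^qR|a|\ls s+R^{2/3}\ls s$, that is, $|a|\ls\eta$.
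\end{proof}

\section{Comparing the surface area measures}\label{compare}

At a zero of $F$, the two waves in Proposition~\ref{waves} cancel, and this fixes the ratio of their amplitudes. The sum of the squared amplitudes is fixed by $|F|$. A nearly common zero therefore forces $|a_K|$ to be close to $|a_L|$.

\begin{lem}\label{local}
Let $R^{9/10}\le r\le2R$, and let $a_K,a_L$ be given by Proposition~\ref{waves}. Then
$$r^{n-2}\int_{S^{n-1}}\int_{r/2}^{2r}\frac{Y(tu)}{\sigma^2t}\,\bigl||a_K|^2-|a_L|^2\bigr|\,dt\,du\ls r^{-\alpha/4}\log R.$$
\end{lem}

\begin{proof}
Fix $u\in S^{n-1}$ and $t_*\in[r/2,2r]$, and put $s=\sigma r$ and $w=w_K(u)$. Call a zero $t$ of $F(tu)$ {\em marked} if $|\re t-t_*|\le4s$, $|\im t|\le s$, and $\Gamma(tu)>R^2$. Let $n_*$ be the number of marked zeros.

The zeros with $\Gamma\le R^2$ contribute $O(1)$ to $Y(t_*u)$. Those with $|\im t|>s$ contribute $O(\log R)$, by Lemma~\ref{count}. Every other contributing zero is marked, or is the image of a marked zero under the symmetry $t\mapsto-\bar t$. Using also Lemma~\ref{means}, we obtain
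\begin{equation}\label{Yn}
Y(t_*u)/(\sigma^2t_*)\ls\min\{1,n_*/s\}+R^{-\alpha}.
\end{equation}

For $J\in\{K,L\}$, let $a_J$ and $b_J$ now denote the values at $(t_*,u)$, and write $f_J(t)=f_J(t,u)$. Define
$$H_J(t)=\Bigl(\frac{\sin z}{z}\Bigr)^{100n}\bigl(f_J(t)-a_J+b_Je^{iwt}\bigr),\qquad z=\frac{t-t_*}{10s},$$
$$A^2=\sum_J(|a_J|^2+|b_J|^2),\qquad E^2=R^{-2n}+\frac1s\sum_J\int_\R|H_J|^2dt.$$
We claim that
\begin{equation}\label{AE}
r^{n-2}\iint A^2\,dt_*\,du\ls1,\qquad r^{n-2}\iint E^2\,dt_*\,du\ls r^{-\alpha}.
\end{equation}
The first bound is in Proposition~\ref{waves}(i). For the second, the range $|t-t_*|>r/4$ contributes $O(\sigma^{200n-1})=O(R^{-2n})$ to $E^2$. In the remaining range there are three errors. The one in Proposition~\ref{waves}(ii) contributes $O(r^{-\alpha})$ to (\ref{AE}). Freezing $a_J$ and $b_J$ at $t_*$ contributes $O(s^2r^{-2+46\alpha})=O(R^{-2\alpha})$, by the derivative bound. Replacing $w_L(u)$ by $w$ contributes $O(R^{-6})$, by Lemma~\ref{window}.

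By (\ref{Yn}), (\ref{AE}), and H\"older's inequality, it now suffices to prove that
\begin{equation}\label{point}
\min\{1,n_*/s\}\,\bigl||a_K|^2-|a_L|^2\bigr|\ls A\lambda\log R,\qquad\text{where }\lambda=\sqrt{AE}.
\end{equation}
We may assume that $E\le c_0A$ for a small constant $c_0$, since otherwise (\ref{point}) is trivial. Let $\Omega\subset\R$ be the open set where the Hardy--Littlewood maximal function of $|H_K|+|H_L|$ exceeds $\lambda$. Its length satisfies $|\Omega|\ls sE/A$, so $|\Omega|<s$.

By (\ref{spec}), $H_J$ has frequencies in $[-C/s,w+C/s]$. In the upper half-plane, $e^{iCt/s}H_J$ is therefore the Poisson integral of its boundary values. These are unchanged by convolution with a fixed Schwartz function. At height $y$, the combined kernel is at most a constant times the Poisson kernel at height $1+y$. The same applies to $e^{-i(w+C/s)t}H_J$ in the lower half-plane. Consequently
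\begin{equation}\label{approx}
|f_J(t)-a_J+b_Je^{iwt}|\ls\lambda\max\{1,|e^{iwt}|\}
\end{equation}
whenever $|t-t_*|\le10s$ and $\dist(\re t,\R\setminus\Omega)\le1+\pi/w+|\im t|$.

Let $x\in\R\setminus\Omega$ with $|x-t_*|\le5s$; such points exist. By (\ref{approx}),
$$|f_J(x)|^2+|f_J(x+\pi/w)|^2=2(|a_J|^2+|b_J|^2)+O(A\lambda).$$
By (\ref{close}), the left sides for $K$ and $L$ differ by at most $E^2$. Hence
\begin{equation}\label{energy}
|a_J|^2+|b_J|^2=A^2/2+O(A\lambda)\qquad(J=K,L).
\end{equation}
For small $c_0$ it follows that $|f_K|\ge cA\ge cR^{-n}$ at $x$ or at $x+\pi/w$. Since $|f_K(t)|\ls e^{C|\im t|}$, Jensen's formula shows that for each $l\ge1$,
\begin{equation}\label{jensen}
f_K\text{ has }O(l+\log R)\text{ zeros within distance $l$ of }x.
\end{equation}

Suppose first that some marked zero $t$ has $\dist(\re t,\R\setminus\Omega)\le1+|\im t|$. There $f_K(t)=0$ and $|f_L(t)|\le e^{CR-R^2}\le\lambda$. With $p=|e^{iwt}|$, (\ref{approx}) gives $|a_J|=p|b_J|+O(\lambda\max\{1,p\})$. Together with (\ref{energy}), this yields
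$$|a_J|^2=\frac{p^2A^2}{2(1+p^2)}+O(A\lambda)$$
for both values of $J$, and (\ref{point}) follows.

Otherwise, the real part of each marked zero $t$ lies in a component $I$ of $\Omega$ with $|I|\ge2(1+|\im t|)$. Then $t$ is within $2|I|$ of the left endpoint of $I$, and (\ref{jensen}) applies at that endpoint. Summing over the components gives $n_*\ls|\Omega|\log R\ls s(E/A)\log R$. Again (\ref{point}) follows.
\end{proof}

\begin{prop}\label{support}
If $f$ is Lipschitz on $S^{n-1}$ and vanishes on $Z$, then
$$\Bigl|\int f\,d(S_K-S_L)\Bigr|\ls R^{-\beta}\|f\|_{BL}.$$
\end{prop}

\begin{proof}
For real $x$ with $R^{9/10}/2\le|x|\le4R$, put $\omega(x)=\av Y{x,\theta|x|}/(\sigma^2|x|)$. By Lemma~\ref{means},
$$0\le\omega(x)\le Y(x)/(\sigma^2|x|)+CR^{-\alpha}\ls1.$$
Let $R^{9/10}\le r\le2R$. Since $Y(z)\ls\sigma|z|$ for all $z$, the function $\omega(r\xi)$ has Lipschitz constant $O(1/(\sigma\theta))=O(R^{73\alpha})$ on $\{1/2\le|\xi|\le2\}$.

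Let $\Lambda(s)=(1-|\log_2s|)^+$ and $\chi(t)=\sum_r\Lambda(t/r)$, where $r$ runs over those of $2R,R,R/2,\dots$ that are at least $R^{9/10}$. Then $\chi=1$ on $[2R^{9/10},2R]$. Define
$$W(u)=\frac1R\int_0^\infty\omega(tu)\chi(t)\,dt,$$
so that $\Lip W\ls R^{73\alpha}$. Let $\varphi$ be Lipschitz on $S^{n-1}$. Apply Proposition~\ref{waves}(iii) to $K$ and to $L$, with $m(\xi)=\varphi(\xi/|\xi|)\omega(r\xi)\Lambda(|\xi|)$. Subtract, use Lemma~\ref{local}, and sum over $r$ with weights $r/R$. The result is
\begin{equation}\label{W}
\Bigl|\int\varphi W\,d(S_K-S_L)\Bigr|\ls R^{-\alpha/5}\|\varphi\|_\infty+R^{-90\alpha}\Lip\varphi .
\end{equation}

Next let $z\in\C^n$ with $|z-u|<\theta$, and let $\sum'$ run over the zeros $t'$ of $F(t'z)$ with $4R^{9/10}\le|t'|\le R$. Since $\int(\sigma-|\ell|)^+d\ell=\sigma^2$ and $\sigma\le1$,
$$\int_0^\infty\frac{Y(tz)}{\sigma^2t}\chi(t)\,dt\ge{\sum}'\min\{1,R^{-3}\Gamma(t'z)\}\ge\frac{c\,X(Rz)}{\log R}-CR^{9/10}.$$
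Averaging over $z$ gives $\av X{Ru,\theta R}\ls(RW(u)+R^{9/10})\log R$. Thus $u\in Z$ whenever $W(u)\le R^{-\beta}$. It follows that $f=\varphi W$, where $\varphi=f/\max\{W,R^{-\beta}\}$. Here $\|\varphi\|_\infty\le R^\beta\|f\|_{BL}$ and $\Lip\varphi\ls R^{2\beta+73\alpha}\|f\|_{BL}$, so (\ref{W}) completes the proof.
\end{proof}

\section{Stability in all dimensions}\label{stab}

For $0<\ee\le1/2$ put
$$s(\ee)=(\log(1/\ee))^{-c_1/(24n)},$$
where $c_1=c_1(n)$ is as in Lemma~\ref{trans}. Let $K,L\in\cK$ and $\ee(K,L)\le\ee$. In proving the two theorems below we may assume that $\ee$ is small. We apply the previous sections with $R=(\log(1/\ee))^{1/(12n)}$, so that $s=s(\ee)$ satisfies $s^2=R^{-c_1}\ge R^{-\beta}$.

Let $\nu=S_K-S_{-K}$. Proposition~\ref{support} controls $S_K-S_L$ off $Z$. Applied to $-L$ and reflected, it controls $S_{-K}-S_L$ off $Z_-$. Hence
\begin{equation}\label{nu}
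\Bigl|\int f\,d\nu\Bigr|\ls s^2\|f\|_{BL}\qquad\text{if $f=0$ on }Z\cup Z_-.
\end{equation}
Moreover, $S_K-S_L-\chi\nu=(1-\chi)(S_K-S_L)+\chi(S_{-K}-S_L)$ for any function $\chi$. Therefore
\begin{equation}\label{key}
\|S_K-S_L-\chi\nu\|_*\ls s^2(1+\|\chi\|_{BL})\quad\text{if $\chi=1$ on $Z$ and $\chi=0$ on }Z_-.
\end{equation}
By Lemma~\ref{trans}, $\dist(Z,Z_-)\ge3c_2$ for some $c_2=c_2(n,\rho)>0$. Let
$$\chi_0(u)=\min\{1,(2-\dist(u,Z)/c_2)^+\},$$
with $\chi_0=0$ if $Z$ is empty. This function is even and has $\|\chi_0\|_{BL}\ls1$. It equals $1$ within distance $c_2$ of $Z$, and $0$ within distance $c_2$ of $Z_-$.

\begin{thm}\label{fixed}
Let $n\ge2$ and $K\in\cK$. Then $\cH(K)$ is finite, and there is a constant $C(K,\rho)$ such that
$$\min_{K'\in\cH(K)}\delta(K',L)\le C(K,\rho)\,s(\ee)^{1/n}$$
for all $L\in\cK$ with $\ee(K,L)\le\ee\le1/2$.
\end{thm}

\begin{proof}
The members of $\cH(K)$ have a common volume and a common difference body. So, after increasing $\rho$, we may assume that $\cH(K)\subset\cK$.

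Cover the support of $\nu$ by finitely many open spherical caps of diameter less than $c_2$, each meeting that support. Each cap carries a Lipschitz function $f$ with $\int f\,d\nu\ne0$. By (\ref{nu}), if $\ee$ is sufficiently small in terms of $K$ and $\rho$, then each cap meets $Z\cup Z_-$. So $\chi_0$ is identically $0$ or identically $1$ on each cap. Hence $S_K-\chi_0\nu$ belongs to a finite set $\mathcal M$ of measures that does not depend on $L$ or $\ee$. By (\ref{key}),
\begin{equation}\label{list}
\min_{\mu\in\mathcal M}\|S_L-\mu\|_*\ls s^2.
\end{equation}
If $L\in\cH(K)$, we can let $\ee\to0$ and conclude that $S_L\in\mathcal M$. So $\cH(K)$ is finite.

Suppose that $\mu\in\mathcal M$ is the limit of measures $S_{L_j}$, where $L_j\in\cK$ and $\ee(K,L_j)\to0$. By Blaschke's selection theorem, $\mu=S_{K'}$ for some $K'\in\cK$ with $\ee(K,K')=0$. By analyticity, $K'\in\cH(K)$. Since $\mathcal M$ is finite, it follows that for sufficiently small $\ee$ the minimum in (\ref{list}) is attained at $S_{K'}$ for some $K'\in\cH(K)$. Now apply (\ref{HS2}).
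\end{proof}

The constant above is not explicit. To state a uniform estimate, let
$$\tau_K(s)=\sup_E\,|S_K-S_{-K}|\bigl(\{u\in S^{n-1}:\dist(u,E)\le s\}\bigr),$$
where $E$ runs over the linear subspaces with $2\le\dim E\le n/2$. If there are none, then $\tau_K=0$.

\begin{thm}\label{uniform}
If $n\ge2$, $K,L\in\cK$, and $\ee(K,L)\le\ee\le1/2$, then
$$\min\{\delta(K,L),\delta(-K,L)\}\le C(n,\rho)\bigl(s(\ee)+\tau_K(s(\ee))\bigr)^{1/n}.$$
\end{thm}

\begin{proof}
By Lemma~\ref{trans}, the symmetric convex sets $\conv(Z\cup\{o\})$ and $\conv(Z_-\cup\{o\})$ intersect within $Cs^2B^n$. For each of them, take the span of those semiaxes of its John ellipsoid that are longer than $Cs^2$. These two subspaces meet only at $o$, so one has dimension at most $n/2$. Replacing $L$ by $-L$ if necessary, we may thus assume that $Z$ lies within $O(s^2)$ of a subspace $E$ with $1\le\dim E\le n/2$.

Let $0\le\chi_1\le1$ be even, equal to $1$ within $s/2$ of $E$, and equal to $0$ beyond distance $s$, with $\Lip\chi_1\le2/s$. Then (\ref{key}) with $\chi=\chi_0\chi_1$ gives $\|S_K-S_L-\chi\nu\|_*\ls s$. If $\dim E\ge2$, then $\|\chi\nu\|_*\le\tau_K(s)$, and (\ref{HS2}) completes the proof.

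If $E$ is spanned by a unit vector $e$, let $\|f\|_{BL}\le1$. Since $S_K-S_L$ annihilates linear functions, we may subtract one of norm at most $1$ and assume that $f(e)=f(-e)$. The odd part of $f$ is then $O(s)$ on the support of $\chi$, and $\chi\nu$ is an odd measure. So $\int f\chi\,d\nu=O(s)$. Thus $\|S_K-S_L\|_*\ls s$, and (\ref{HS2}) applies again.
\end{proof}

For example, $\tau_K(s)=O(s)$ when $S_K$ has a bounded density. Thus Theorem~\ref{uniform} gives a logarithmic estimate that is uniform over the bodies $K\in\cK$ with a given bound on this density. No regularity is required of $L$.

\section{Rates of convergence for the algorithms}\label{rates}

Let $C_0^n=[-1/2,1/2]^n$, and let $x_{ik}$, $i=1,\dots,I_k=(2k+1)^n$, be the points of $[-1,1]^n\cap(1/k)\mathbb Z^n$. The symbol $\varphi_K$ stands for any one of $g_K$, $|\widehat{1_K}|^2$, and $|\widehat{1_K}|$. In this section, implicit constants may depend on $K_0$, the noise, and the realization.

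\medskip
{\large{\bf Algorithm NoisyGridLSQ}}
\medskip

{\it Input:} Measurements $M_{ik}=\varphi_{K_0}(x_{ik})+N_{ik}$ of a convex body $K_0\subset C_0^n$ with centroid $o$, and an $o$-symmetric convex polytope $Q_k$. The $N_{ik}$ are independent for fixed $k$, with zero mean and uniformly bounded third absolute moments.

{\it Task:} Approximate a member of $\cH(K_0)$ by a polytope $P_k$.

{\it Action:} Call a polytope {\em admissible} if its centroid is $o$ and its facet normals are among those of $Q_k$. Find an admissible $P$ that minimizes
$$\frac1{I_k}\sum_i\bigl(M_{ik}-\varphi_{P\cap C_0^n}(x_{ik})\bigr)^2$$
to within $1/k$. Output the translate $P_k$ of $P\cap C_0^n$ with centroid $o$.
\medskip

For $\varphi_K=g_K$ this is Algorithm NoisyCovLSQ of \cite{BGK}, with a tolerance allowed. The other two choices perform phase retrieval directly from the window $[-1,1]^n$.

Algorithms NoisyMod$^2$LSQ and NoisyModLSQ of \cite{BGK} instead convert Fourier data into estimates of $g_{K_0}$, and then run NoisyCovLSQ. Under the hypotheses of \cite[Theorems 8.1 and 9.1]{BGK}, they have a parameter $\gamma$ with $1/2+1/(4n)<\gamma<1$, and the estimates are
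\begin{equation}\label{synth}
M_{ik}=g_{K_0}(x_{ik})+N_k(x_{ik})-d_k(x_{ik}).
\end{equation}
Here $\|d_k\|_\infty=O(k^{\gamma-1}(\log k)^n)$ by \cite[Lemma 7.1]{BGK}. Each $N_k(x)$ is $k^{-\gamma n}$ times a sum of $O(k^n)$ independent zero mean variables with uniformly bounded fourth moments; see \cite[Sections 7 and 9]{BGK}.

We say that $(Q_k)$ has {\em polynomial accuracy} if, for some $b>0$, one of the following holds almost surely:
\begin{itemize}
\item the facet normals of $Q_k$ form an $O(k^{-b})$-net in $S^{n-1}$;
\item $\delta(Q_k,DK_0)=O(k^{-b})$ or $\delta(Q_k,\nabla K_0)=O(k^{-b})$.
\end{itemize}
The first can be arranged without any measurements. The second is the subject of \cite[Corollary 6.5]{BGK}.

\begin{lem}\label{sieve}
If $(Q_k)$ has polynomial accuracy, then almost surely, for large $k$, there are admissible polytopes $J_k$ with $\delta(J_k\cap C_0^n,K_0)=O(k^{-b/(4n)})$.
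\end{lem}

\begin{proof}
Since $o$ is interior to $K_0\subset C_0^n$, it is enough to bound $\delta(J_k,K_0)$. In the case of a net, the polytope circumscribed about $K_0$ with the given normals is within $O(k^{-b})$ of $K_0$. So is its translate with centroid $o$.

In the other case, let $d_P$ be the Prohorov metric. For nearby measures of bounded mass, we have $d_P^2\ls\|\cdot\|_*\ls d_P$. By (\ref{HS1}), $S_{Q_k}$ is within Prohorov distance $O(k^{-b/4})$ of $S_{DK_0}$ or $S_{\nabla K_0}$. According to \cite[Lemma 4.3]{BGK}, if this distance is less than a sufficiently small $\eta$, then some admissible $J_k$ has $d_P(S_{J_k},S_{K_0})\le C(K_0)\eta$. Then $J_k\to K_0$, as in the proof of \cite[Lemma 4.9]{BGK}, so (\ref{HS2}) applies and gives the bound.
\end{proof}

\begin{lem}\label{fit}
Suppose that $(Q_k)$ has polynomial accuracy. For each of the algorithms above there is a $b'>0$ such that, almost surely, $\max_{[-1,1]^n}|\varphi_{P_k}-\varphi_{K_0}|=O(k^{-b'})$.
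\end{lem}

\begin{proof}
For convex $K\subset C_0^n$, the functions $\varphi_K$ are bounded by $1$ and uniformly Lipschitz, and $\|\varphi_K-\varphi_{K_0}\|_\infty\le2V(K\triangle K_0)$. Let $|\cdot|_k$ be the root mean square over the grid. Put $e_{ik}=M_{ik}-\varphi_{K_0}(x_{ik})$ and
$$\Psi_k=\sup_{K\subset C_0^n}\Bigl|\frac1{I_k}\sum_i\varphi_K(x_{ik})e_{ik}\Bigr|.$$
Comparing $P_k$ with $J_k$ and expanding the squares, as in \cite[Lemma 4.4]{BGK}, gives
$$|\varphi_{P_k}-\varphi_{K_0}|_k^2\le|\varphi_{J_k\cap C_0^n}-\varphi_{K_0}|_k^2+4\Psi_k+1/k.$$
If $m=\max|\varphi_{P_k}-\varphi_{K_0}|\ge C/k$, then by the Lipschitz bound the left side is at least $cm^{n+2}$. By Lemma~\ref{sieve}, it therefore suffices to show that $\Psi_k$ almost surely decays like a power of $k$.

In the case (\ref{synth}), we have $\Psi_k\le|N_k|_k+\|d_k\|_\infty$. Also ${\mathbb E}|N_k|_k^4=O(k^{2n-4\gamma n})=O(k^{-1-b_1})$ for some $b_1>0$. Markov's inequality and the Borel--Cantelli lemma give $|N_k|_k=O(k^{-b_1/8})$ almost surely.

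For independent noise, divide the grid into blocks of diameter $O(k^{-1/10})$, each with at least $ck^{9n/10}$ points. Then
$$\Psi_k\le\frac{Ck^{-1/10}}{I_k}\sum_i|N_{ik}|+\frac1{I_k}\sum_{\text{blocks }B}\Bigl|\sum_{i\in B}N_{ik}\Bigr|.$$
By the Marcinkiewicz--Zygmund inequality, the last term has $L^3$ norm $O(k^{-9/10})$. Similarly, $I_k^{-1}\sum_i|N_{ik}|$ differs from its bounded mean by $O(k^{-1})$ in $L^3$. Markov's inequality and the Borel--Cantelli lemma give $\Psi_k=O(k^{-1/10})$ almost surely.
\end{proof}

\begin{thm}\label{main}
For each $n\ge2$ there is a $c=c(n)>0$ with the following property. Let $K_0\subset C_0^n$ be any convex body with centroid $o$, and let $(Q_k)$ have polynomial accuracy. Let $P_k$ be an output of NoisyGridLSQ (in particular, of NoisyCovLSQ), or of NoisyMod$^{\,2}$LSQ or NoisyModLSQ with $1/2+1/(4n)<\gamma<1$. Then, almost surely,
$$\min_{K'\in\cH(K_0)}\delta(K',P_k)=O\bigl((\log k)^{-c}\bigr).$$
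In particular, if $K_0$ is determined by its covariogram, then almost surely
$$\min\{\delta(K_0,P_k),\delta(-K_0,P_k)\}=O\bigl((\log k)^{-c}\bigr).$$
\end{thm}

\begin{proof}
Fix a realization for which Lemma~\ref{fit} holds. Evaluation at $o$ shows that $V(P_k)\to V(K_0)$. The $P_k$ have centroid $o$ and diameter at most $\sqrt n$. So for some $\rho$ depending only on $n$ and $V(K_0)$, the class $\cK$ contains $K_0$ and all but finitely many $P_k$. For each choice of $\varphi$, Lemma~\ref{fit} gives $\ee(K_0,P_k)=O(k^{-b'})$; when $\varphi_K=g_K$, we use that the covariograms vanish outside $[-1,1]^n$. Theorem~\ref{fixed} now gives the result with $c=c_1/(24n^2)$.
\end{proof}

\section{Appendix: the logarithm is needed}

\begin{prop}\label{sharp}
Let $n\ge3$. There are a convex body $K$ such that $S_K$ has a bounded density, convex bodies $L_j\to K$, and numbers $\ee_j\to0$, such that $\|g_K-g_{L_j}\|_\infty\le\ee_j$ and every translate of $\pm K$ is at distance at least $c(\log(1/\ee_j))^{-9}$ from $L_j$.
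\end{prop}

\begin{proof}
We use nonstationary phase in the Gevrey class $G^2$. Suppose that a real phase $\Phi$ and a compactly supported amplitude $b$ range over bounded subsets of $G^2$ in one variable, and that $|\Phi'|$ is bounded below near the support of $b$. Then $\int e^{iT\Phi}b=O(e^{-c\sqrt T})$. This follows by taking $\Phi$ as a coordinate and using the Fourier decay of Gevrey functions \cite[Chapter 1]{Rod}.

For an even function $p$ on $\R^{n-1}$, supported in $|y|\le1/2$ and small in $C^2$, let
$$K(p)=\{(y,s)\in\R^{n-1}\times\R:|s-p(y)|\le1-|y|^2\}.$$
This is a convex body whose surface area measure has a bounded density, and $-K(p)=K(-p)$. Let $\chi_j\in G^2$ be even, with $0\le\chi_j\le1$, equal to $1$ at $\pm4^{-j}e_2$, and supported within $4^{-j}/10$ of these points. Put
$$p_j=\lambda_j^{-3}\chi_j\cos(\lambda_jy_1),\qquad p=\sum_{j\ge1}p_j,\qquad K=K(p),\qquad L_j=K(p-2p_j).$$
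The $\lambda_j$ will increase rapidly. In particular we require $\|p_j\|_{C^2}\le4^{-j}/10$.

The support functions of all the bodies $K(p')$ agree near the equator. Hence the distance from $K(p')$ to any translate of $K(p'')$ is at least $c\|p'-p''\|_\infty$. For $j\ge2$, the distance in the statement is therefore at least $c\lambda_j^{-3}$.

Write $\xi=(\eta,\tau)\in\R^{n-1}\times\R$. The $p_j$ have disjoint supports, so $\widehat{1_K}=A-i\sum_jB_j$, where $A$ is real and does not depend on the signs of the $p_j$, and
$$B_j(\xi)=\frac2\tau\int e^{-i\eta\cdot y}\sin(\tau p_j(y))\sin(\tau(1-|y|^2))\,dy$$
is real and bounded. Thus $\widehat{g_K}-\widehat{g_{L_j}}=4\sum_{i\ne j}B_iB_j$. By Plancherel's theorem, $\|B_i\|_2=O(\lambda_i^{-3/2})$.

Fix $i<j$. In this paragraph constants may depend on $j$ and $\lambda_1,\dots,\lambda_{j-1}$, but not on $\lambda_j$. For $l\in\{i,j\}$, insert in $B_l$ a $G^2$ cutoff that equals $1$ on the support of $\chi_l$ and is supported within $4^{-l}/5$ of $\pm4^{-l}e_2$. Expanding the sines produces the phases $-\eta\cdot y\pm\tau|y|^2\pm\tau p_l$. Suppose that $|\tau|\ge1$. For at least one $l\in\{i,j\}$, the number $|\eta_2/2\tau|$ lies outside $[\frac124^{-l},\frac324^{-l}]$. Integration in $y_2$ then gives $|B_l|\le Ce^{-c\sqrt{|\tau|}}$. If $|\eta|\ge2|\tau|$, integration in the direction of $\eta$ gives $|B_i|\le Ce^{-c\sqrt{|\eta|}}$; when $|\tau|\le1$, we keep the sines and the factor $1/\tau$ in the amplitude. Therefore $|B_iB_j|\le Ce^{-c\sqrt{|\xi|}}$ for all $\xi$.

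With the same convention on constants, let $|\xi|\le\lambda_j/10$, and expand $\tau^{-1}\sin(\tau\lambda_j^{-3}\chi_j(y)\cos\phi)$ in a Fourier series in $\phi$. Only odd harmonics $m$ occur, and their coefficients are bounded in $G^2$. On setting $\phi=\lambda_jy_1$, we obtain phases whose derivatives in $y_1$ have size at least $|m|\lambda_j/2$. So $|B_j(\xi)|\le Ce^{-c\sqrt{\lambda_j}}$. Combining the two ranges gives $\|B_iB_j\|_1\le Ce^{-c\sqrt{\lambda_j}}$.

For $i>j$ we simply use $\|B_iB_j\|_1=O(\lambda_i^{-3/2})$. If the $\lambda_j$ are chosen inductively to grow fast enough, it follows that $\|g_K-g_{L_j}\|_\infty\le\ee_j$, where $\ee_j=\exp(-\lambda_j^{1/3})$. Since $\lambda_j^{-3}=(\log(1/\ee_j))^{-9}$, the proof is complete.
\end{proof}

The body $K$ is determined, by Theorem~\ref{uniform}. So for $n\ge3$, neither stability theorem holds with a modulus better than a power of the logarithm, even if $\ee(K,L)$ is replaced by $\|g_K-g_L\|_\infty$.

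There is a statistical consequence as well. Center the bodies in Proposition~\ref{sharp}, scale them to fit in $C_0^n$, and measure their covariograms on the grid with independent standard Gaussian noise. For $k=\lfloor\ee_j^{-1/n}\rfloor$, the Kullback--Leibler divergence between the data from $K$ and from $L_j$ is $O(k^n\ee_j^2)$, which tends to zero. Hence no method has error $o((\log k)^{-9})$ in probability uniformly over this family. We do not know the best exponent.

\end{document}
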